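# A Newtonian Threshold for Density-Based Pareto Front Approximation

Claude

*Autonomous unpublished manuscript*

Ju and Kim proposed a trust region method that explores around the non-dominated point of least density, in order to distribute solutions uniformly over Pareto fronts with more than two objectives. We ask whether any influence function makes this rule succeed in the limit. We assume that the distance is Euclidean, that the influence function $\phi$ is fixed, finite, continuous and decreasing with a strict peak, and that the trust region radii tend to zero. Then the solutions are never asymptotically uniform. With $p\ge3$ objectives and a projected front that is, for example, a convex body or a $C^2$ domain, their distribution cannot converge to any measure whose support is the whole front. With two objectives it can. The proof rests on a theorem in potential theory that needs neither smoothness nor positive definiteness and allows $\phi(0)=\infty$. It says that if $p\geq 3$ and $\phi(r)-\phi(2r)=o(r^{3-p})$ as $r\to0$, then no probability measure whose support is such a front has constant potential on it. For these functions, even greedy minimization of the density over the entire front misses the optimal covering rate along a subsequence. The potential-theoretic theorem is false with $O$ in place of $o$.

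## 1. Introduction

A finite approximation of a Pareto front should represent every part of the front. With two objectives the front is ordered, so gaps can be found by comparing neighboring solutions, as in BIMADS (Audet, Savard, Zghal, 2008). With more objectives another device is needed.

The algorithm D-MOTR (Ju, Kim, 2022) uses the density function of (Farhang-Mehr, Azarm, 2002). It projects the non-dominated points onto a hyperplane, sums a decreasing function of the distances to them, and centers the next trust region at the point where the sum is least. The sharing function (Goldberg, Richardson, 1987) and the Gaussian curve are suggested, but any decreasing function is allowed. The convergence theorem for D-MOTR concerns Pareto criticality, while uniformity is supported by experiments. This leaves open whether a well-chosen function would give a theorem on the distribution.

Failures beyond two objectives are known for the crowding distance of NSGA-II (Zheng, Doerr, 2024; Tu, Zheng, Doerr, 2027). They arise because the objectives are sorted separately, which the density function does not do. On ordered fronts, the Solow–Polasky diversity built from the exponential kernel favors uniform spacing (Emmerich, Nezhadmoghaddam, Falcón Cardona, 2026).

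The closest results come from potential theory. Under suitable hypotheses, greedy points are distributed according to the equilibrium measure (López García, Saff, 2010). For Riesz kernels of exponent at most $d-2$ in $\mathbf R^d$, this measure lives on the boundary (Björck, 1956; Borodachov, Hardin, Saff, 2019). Finer results for superharmonic kernels on polytopes are given in (Kryvonos, Matzke, 2027). However, the sharing function and the Gaussian curve are not superharmonic. For $e^{-r}$, the equilibrium measure of an interval has full support (Leinster, Roff, 2021), whereas that of a ball of dimension at least two misses an annulus (Dajani, 2026). Singular kernels are proposed for space-filling designs in (Pronzato, Zhigljavsky, 2020). We know of no earlier obstruction that covers all continuous decreasing kernels, or that identifies the singularity needed for full support in that class.

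We obtain three results, all for the Euclidean distance and a fixed continuous decreasing $\phi$ with a strict peak.

1. Let $d\ge2$ and $\phi(r)-\phi(2r)=o(r^{2-d})$. Let $K\subset\mathbf R^d$ be a full-dimensional compact set that agrees with its convex hull near one boundary point of the hull. Then no probability measure with support $K$ has constant potential on $K$, and greedy points do not cover $K$ at the rate $O(N^{-1/d})$.
2. With finite $\phi$ and vanishing radii, least-density selection never has a uniform limit, whatever points are sampled or discarded. On fronts as in item 1, with $d=p-1$, it has no limit of full support. For $p\ge3$ and $\phi\in C^2$ with $\phi'<0$ on $(0,\infty)$, it cannot converge to any full-dimensional front in the Hausdorff distance.
3. The obstruction to full support is sharp. It disappears for a biobjective trust region rule with $\phi(r)=e^{-r}$. It also disappears for greedy points on convex bodies with a kernel that is exactly as singular as the Newtonian one.

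Section 2 fixes the notation and section 3 describes the algorithms. The lower bounds are proved in section 4. Section 5 gives the examples, and section 6 states what remains open.

## 2. Multiobjective optimization

### 2.1. *Problem statement*

Let $\mathcal X\subset\mathbf R^n$ be compact and let $F=(f_1,\dots,f_p):\mathcal X\to\mathbf R^p$ be Lipschitz with constant $L$. The problem is

$$\min_{x\in\mathcal X}F(x).\tag{2.1}$$

We put $d=p-1\ge1$. The norm $|\cdot|$ is Euclidean, $B(y,r)$ is an open ball, and $\delta_y$ is the unit mass at $y$. We write $d\theta$ for surface measure on $S^{d-1}$ and $s_d$ for its total mass. Convergence of measures is weak convergence.

**Definition 2.1.** A point $x$ dominates $x'$ if $F(x)\le F(x')$ componentwise and $F(x)\ne F(x')$. The Pareto front is the image under $F$ of the points of $\mathcal X$ that are not dominated.

**Definition 2.2.** Fix a unit vector $\mathbf j\in\mathbf R^p$ with positive entries, and let $\Pr$ be the orthogonal projection onto $\mathbf j^\perp\cong\mathbf R^d$. The *projected front* $K$ is the closure of the projection of the Pareto front. It is *full-dimensional* if it is the closure of its interior.

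In D-MOTR, $\mathbf j$ points from the utopia point to the anti-utopia point.

**Remark 2.3.** If two points of the front differ by $z+s\mathbf j$ with $z\perp\mathbf j$, then $|s|\min_i\mathbf j_i\le|z|$, since otherwise one dominates the other. So the front is a Lipschitz graph over its projection. Uniformity with respect to $d$-dimensional area, on the front or on $K$, therefore corresponds to a measure on $K$ with bounded Lebesgue density.

For a list $Z$ of $N$ points in $\mathbf R^d$, let $\mu_Z=N^{-1}\sum_{y\in Z}\delta_y$. Its covering radius is $h(Z,K)=\max_{z\in K}\min_{y\in Z}|z-y|$. Well-placed points achieve $h=O(N^{-1/d})$.

**Lemma 2.4.** If $B=B(z,2s)\subset K$, then $N^{1/d}h(Z,K)\ge s\min\{N^{1/d},\mu_Z(B)^{-1/d}\}$.

**Proof.** Suppose $h=h(Z,K)<s$. The closed balls of radius $h$ about the $N\mu_Z(B)$ points in $B$ cover $B(z,s)$. Hence $N\mu_Z(B)h^d\ge s^d$. $\square$

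### 2.2. *Density function*

**Assumption 1.** The function $\phi:[0,\infty)\to(-\infty,+\infty]$ is continuous, nonincreasing and finite on $(0,\infty)$, and $\phi(r)<\phi(0)$ for all $r>0$.

This assumption is in force throughout. We call $\phi$ *finite* if $\phi(0)<\infty$, as D-MOTR requires. Examples are the sharing function $(1-(r/\sigma)^\alpha)_+$, the Gaussian curve $\exp(-r^2/2\sigma^2)$ and the exponential $e^{-r/\sigma}$.

**Definition 2.5.** The potential and the energy of a measure $\mu$ are

$$U^\mu(z)=\int\phi(|z-y|)\,d\mu(y),\qquad I(\mu)=\int U^\mu\,d\mu .$$

The density function of a list $Z$ of $N$ points is $NU^{\mu_Z}$.

Only distances up to some $R<\infty$ occur in any of our statements. Replacing $\phi$ by $(\phi-\phi(R))_+$ thus shifts all relevant potentials of probability measures by one constant. We make this replacement except in Theorem 4.11 and section 5. Then

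$$\phi(s)=\nu((s,\infty))$$

for a positive measure $\nu$ on $(0,R]$, and $\nu((0,r))>0$ for every $r>0$.

**Lemma 2.6.** Suppose $\int r^{d-1}d\nu(r)<\infty$, and let $\mu$ be a compactly supported probability measure. Then $\phi(|\cdot|)$ is integrable, and the distribution $\nabla U^\mu$ is a finite vector measure. For every bounded Borel vector field $\xi$,

$$\int\xi\cdot d(\nabla U^\mu)=-\iiint r^{d-1}\,\theta\cdot\xi(y+r\theta)\,d\theta\,d\nu(r)\,d\mu(y).\tag{2.2}$$

**Proof.** We have $\phi(|\cdot|)=\int\mathbf 1_{B(0,r)}\,d\nu(r)$, which is integrable. For smooth compactly supported $\xi$, (2.2) is the divergence theorem on $B(y,r)$, integrated in $y$ and $r$. Its right side defines a finite vector measure, which must then be $\nabla U^\mu$. $\square$

## 3. Trust region method with density function

### 3.1. *Algorithm*

We keep only the selection rule and the trust region constraint of D-MOTR. All other choices are free and may use complete knowledge of $F$.

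**ALGORITHM 1. (LEAST-DENSITY TRUST REGION SCHEME)**

**Input:** a finite function $\phi$ and a finite nonempty set $X^0\subset\mathcal X$. Set $k=0$.

**Step 1: (Reference point)** Let $Z^k$ list the points $\Pr F(x)$, $x\in X^k$. Put $N_k=|X^k|$ and $\mu^k=\mu_{Z^k}$. Choose $x^k\in X^k$ such that $c_k=\Pr F(x^k)$ minimizes $U^{\mu^k}$ over $Z^k$.

**Step 2: (Sampling)** Choose a radius $\tilde\delta_k>0$ and a finite set $Y^k\subset\{x\in\mathcal X:|x-x^k|\le\tilde\delta_k\}$.

**Step 3: (Updating)** Choose a nonempty set $X^{k+1}\subset X^k\cup Y^k$. Set $k=k+1$ and go to Step 1.

Every point created in iteration $k$ projects to within $L\tilde\delta_k$ of $c_k$.

**Remark 3.1.** A run of D-MOTR that selects a reference point infinitely often is a run of Algorithm 1, once the iterations between two selections are merged. Any other run eventually samples around a single point. The analysis in (Ju, Kim, 2022) works with radii that tend to zero along linked sequences, and we shall assume $\tilde\delta_k\to0$ for the whole run. Some restriction is necessary, because the reference point is irrelevant when the trust region contains $\mathcal X$.

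### 3.2. *Greedy points*

One may also minimize the density over the whole front. This idealization makes sense when $\phi(0)=\infty$.

**Definition 3.2.** Let $T\subset\mathbf R^d$ be compact and $z_1,z_2,\ldots\in T$. Put $\mu_N=N^{-1}\sum_{i\le N}\delta_{z_i}$ and $m_N=\inf_TU^{\mu_N}$. The sequence is *nearly greedy on $T$* if

$$U^{\mu_N}(z_{N+1})\le m_N+\eta_N<\infty\quad\text{for all }N,\qquad\eta_N\to0.$$

**Lemma 3.3.** Suppose that a run of Algorithm 1 has $\tilde\delta_k\to0$, $X^k\subset X^{k+1}$, $N_k\to\infty$ and $N_{k+1}/N_k\to1$. Then its projected points, in order of creation, are nearly greedy on the closure $T$ of $\bigcup_kZ^k$.

**Proof.** Compactness gives $h(Z^k,T)\to0$. Let $\omega$ be the modulus of continuity of $\phi$. For $N_k\le N<N_{k+1}$, Steps 1 and 2 give

$$U^{\mu^k}(z_{N+1})\le\min_TU^{\mu^k}+\omega(h(Z^k,T))+\omega(L\tilde\delta_k).$$

Also $\|U^{\mu_N}-U^{\mu^k}\|_\infty\le2\phi(0)(N-N_k)/N\to0$. $\square$

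## 4. Distribution analysis

We first show that a potential cannot be constant on a support that fills the front. We then show that the selection rule forces it to be constant.

### 4.1. *Measures with constant potential*

**Assumption 2.** $d\ge2$, and $r^{d-2}\big(\phi(r)-\phi(2r)\big)\to0$ as $r\to0$.

For $p\ge3$, every finite $\phi$ satisfies this assumption. For $j\in\mathbf Z$, put $a_j=2^{-j(d-2)}\nu((2^{-j},2^{1-j}])$. Then $a_j=0$ for all sufficiently negative $j$, and Assumption 2 gives $a_j\to0$ as $j\to\infty$. In particular $\int r^{d-1}d\nu\le2^{d-1}\sum_j2^{-j}a_j<\infty$, so Lemma 2.6 applies.

**Assumption 3.** $K$ is full-dimensional. With $C=\operatorname{conv}K$, there is an open ball $W$ centered at a point $z_0\in\partial C$ such that $W\cap C\subset K$.

**Remark 4.1.** Every convex body satisfies Assumption 3. So does every compact $C^2$ domain, with $z_0$ a point of largest norm. Indeed, the boundary is positively curved near $z_0$, and the rest of $K$ stays away from the tangent plane at $z_0$. The tangent planes at nearby boundary points therefore support all of $K$.

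The idea comes from Gauss's flux theorem. A constant potential has no flux through a layer just inside $\partial C$. Deeper sources contribute flux of one sign, which only sources in the layer or on $\partial C$ can cancel. We bound how much they can cancel, one radius at a time.

Let $t(z)=\operatorname{dist}(z,\mathbf R^d\setminus C)$ and $A_\varepsilon=\{0<t<\varepsilon\}$. For $z\in\operatorname{int}C$, let $\mathbf n(z)$ be the lexicographically least unit vector with $z+t(z)\mathbf n(z)\in\partial C$. This is a Borel function. A supporting hyperplane at that boundary point is tangent to $B(z,t(z))$, so $(w-z)\cdot\mathbf n(z)\le t(z)$ for all $w\in C$. Taking $w=y+t(y)\mathbf n(z)$ gives

$$(z-y)\cdot\mathbf n(z)\ge t(y)-t(z),\qquad y\in C,\ z\in\operatorname{int}C.\tag{4.1}$$

For $y\in C$ and $r>0$, put $E_\varepsilon=\{\theta\in S^{d-1}:y+r\theta\in A_\varepsilon\}$ and

$$J^\pm_\varepsilon(y,r)=\frac{r^{d-1}}{\varepsilon}\int_{E_\varepsilon}\big(\theta\cdot\mathbf n(y+r\theta)\big)_\pm\,d\theta,$$

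where $u_\pm=\max\{\pm u,0\}$.

**Lemma 4.2.** Let $d\ge2$. For all $y\in C$ and $r,\varepsilon>0$,

$$J^-_\varepsilon(y,r)\le d\,s_d\,r^{d-2}\min\{r/\varepsilon,\ \varepsilon/r\}.$$

**Proof.** The integrand is at most one, which gives the first bound. For the second, let $\Theta$ be the set of $\theta\in E_\varepsilon$ with $\theta\cdot\mathbf n(y+r\theta)<0$. By (4.1), the integrand is at most $\varepsilon/r$ on $\Theta$. It remains to prove $|\Theta|\le d\,s_d\,\varepsilon/r$.

Let $\theta\in\Theta$, $z=y+r\theta$ and $w=y+s\theta$ with $0<s<r$. By convexity $w\in\operatorname{int}C$. Applying (4.1) with $w$ in place of $y$ gives

$$t(w)\le t(z)+(r-s)\,\theta\cdot\mathbf n(z)<\varepsilon.$$

So the whole sector $\{y+s\theta:\theta\in\Theta,\ 0<s<r\}$, which has volume $|\Theta|r^d/d$, lies in $A_\varepsilon\cap B(y,r)$.

For $\tau>0$, the set $\{t=\tau\}\cap B(y,r)$ lies in the boundary of the convex set $\{t\ge\tau\}\cap\overline{B(y,r)}$. Surface area is monotone under inclusion of convex sets, so its area is at most $s_dr^{d-1}$. Since $|\nabla t|=1$ almost everywhere in $C$, the coarea formula gives

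$$|\Theta|\,r^d/d\le\operatorname{vol}\big(A_\varepsilon\cap B(y,r)\big)\le\varepsilon\,s_d\,r^{d-1}.\qquad\square$$

**Lemma 4.3.** Let $d\ge2$ and $y\in\operatorname{int}C$. If the sphere $\partial B(y,r)$ meets both $\operatorname{int}C$ and $\mathbf R^d\setminus C$, then $\liminf_{\varepsilon\to0}J^+_\varepsilon(y,r)>0$.

**Proof.** The function $g_\varepsilon(\theta)=\min\{1,t(y+r\theta)/\varepsilon\}$ is Lipschitz with constant $r/\varepsilon$. Its gradient vanishes almost everywhere outside $E_\varepsilon$. Since $S^{d-1}$ is connected, the $L^1$ Poincaré inequality gives

$$\frac r\varepsilon|E_\varepsilon|\ge\kappa_d\int|g_\varepsilon-\bar g_\varepsilon|\,d\theta,$$

where $\bar g_\varepsilon$ is the mean and $\kappa_d>0$. As $\varepsilon\to0$, $g_\varepsilon$ converges boundedly to a function that equals $1$ on one nonempty open set and $0$ on another. So the right side has a positive limit. Finally, (4.1) gives $\theta\cdot\mathbf n(y+r\theta)\ge(t(y)-\varepsilon)/r$ on $E_\varepsilon$, and $t(y)>0$. $\square$

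**Theorem 4.4.** Suppose that Assumptions 1, 2 and 3 hold. Then there is no probability measure $\mu$ with $\operatorname{supp}\mu=K$ whose potential is constant Lebesgue almost everywhere on $K$.

**Proof.** Suppose that $\mu$ is such a measure. The measure $\nabla U^\mu$ vanishes on the open set $W\cap\operatorname{int}C$. So (2.2) is zero for

$$\xi=\varepsilon^{-1}\mathbf 1_{W\cap A_\varepsilon}\,\mathbf n .$$

The positive and negative parts of the integrand in (2.2) thus have equal integrals.

Choose $\rho<\frac12\operatorname{diam}C$ with $B(z_0,2\rho)\subset W$, and then $\rho'\in(0,\rho)$ with $\nu([\rho',\rho])>0$. The set $V=B(z_0,\rho')\cap\operatorname{int}C$ is a nonempty open subset of $K$, so $\mu(V)>0$. For $y\in V$ and $r\in[\rho',\rho]$, the sphere $\partial B(y,r)$ lies in $W$. Therefore

$$\int_V\int_{[\rho',\rho]}J^+_\varepsilon\,d\nu\,d\mu\le\iint J^-_\varepsilon\,d\nu\,d\mu.\tag{4.2}$$

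Each of these spheres contains the point $y+r\mathbf n_0\notin C$, where $\mathbf n_0$ is an outer unit normal to $C$ at $z_0$. It also meets $\operatorname{int}C$, because some point of $C$ is farther than $\rho$ from $y$. By Lemma 4.3 and Fatou's lemma, the left side of (4.2) has a positive lower limit as $\varepsilon\to0$.

For $\varepsilon=2^{-l}$, Lemma 4.2 bounds the right side by

$$d\,s_d\int r^{d-2}\min\{r/\varepsilon,\varepsilon/r\}\,d\nu(r)\le2^{d-1}d\,s_d\sum_{j\in\mathbf Z}a_j2^{-|j-l|}.$$

This tends to zero as $l\to\infty$, since $(a_j)$ is bounded and $a_j\to0$. We have a contradiction. $\square$

**Remark 4.5.** A minimizer $\mu$ of $I$ among probability measures on $K$ satisfies Frostman's conditions. These give $U^\mu\le I(\mu)$ on $\operatorname{supp}\mu$ and $U^\mu\ge I(\mu)$ almost everywhere on $K$ (Borodachov, Hardin, Saff, 2019, section 4.2). Under Assumptions 1–3, no equilibrium measure therefore has full support.

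For bounded densities, the classical virial identity gives the same conclusion on every set and in every dimension.

**Lemma 4.6.** Let $\phi$ be finite and $d\ge1$. If a compactly supported probability measure $\mu$ has a bounded density $f$, then $U^\mu$ is not constant on $\operatorname{supp}\mu$.

**Proof.** By (2.2), $\nabla U^\mu$ has a bounded density, so $U^\mu$ is Lipschitz. If it is constant on $\operatorname{supp}\mu$, its gradient vanishes almost everywhere there. Taking $\xi(z)=f(z)z$ in (2.2) gives

$$\iiint r^{d-1}\,\theta\cdot(y+r\theta)\,f(y+r\theta)f(y)\,dy\,d\theta\,d\nu(r)=0.$$

The substitution $(y,\theta)\mapsto(y+r\theta,-\theta)$ replaces $\theta\cdot(y+r\theta)$ by $-\theta\cdot y$. Adding the two identities gives

$$\iiint r^df(y+r\theta)f(y)\,dy\,d\theta\,d\nu(r)=0.$$

But $\int f(y+u)f(y)\,dy>0$ for all small $u$, and $\nu((0,r))>0$ for all $r>0$. $\square$

### 4.2. *Limits of the selection rule*

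**Lemma 4.7.** Suppose that a run of Algorithm 1 has $\tilde\delta_k\to0$ and $\mu^k\to\mu$. If $\operatorname{supp}\mu$ has no isolated point, then $U^\mu$ is constant on it.

**Proof.** Suppose $U^\mu(z)>U^\mu(w)$ with $z,w\in\operatorname{supp}\mu$. Choose $s>0$ such that $U^\mu>U^\mu(w)$ on $\overline{B(z,2s)}$. We have $U^{\mu^k}\to U^\mu$ uniformly, and there are $w_k\in Z^k$ with $w_k\to w$. So $c_k\notin B(z,2s)$ for large $k$.

Once also $L\tilde\delta_k<s$, no new point enters $B(z,s)$. All the sets $Z^k\cap B(z,s)$ then lie in one finite set $Q$, and $\mu(B(z,s)\setminus Q)=0$. This makes $z$ an isolated point of $\operatorname{supp}\mu$. $\square$

The next lemma uses standard tools: the energy estimate for greedy points, as in (López García, Saff, 2010), and the cone argument of (Ugaheri, 1950).

**Lemma 4.8.** Let $\phi(|\cdot|)$ be integrable. Let $(z_i)$ be nearly greedy on $T$, and suppose $m=\limsup m_N<\infty$.

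(i) Every limit point $\mu$ of $(\mu_N)$ satisfies $I(\mu)\le m$.

(ii) Some limit point satisfies $U^\mu\le m$ on $\operatorname{supp}\mu$ and $U^\mu\ge m$ Lebesgue almost everywhere on $T$.

**Proof.** (i) For every $M>0$,

$$\iint\min\{\phi(|z-y|),M\}\,d\mu_N\,d\mu_N\le\frac MN+\frac2{N^2}\sum_{i<N}i\,(m_i+\eta_i).$$

The upper limit of the right side is at most $m$. Pass to the limit point and let $M\to\infty$.

(ii) Take a subsequence along which $m_N\to m$ and $\mu_N\to\mu$. If $\lambda$ is a finite positive measure on $T$ with continuous potential, then

$$\int U^\mu d\lambda=\int U^\lambda d\mu=\lim\int U^\lambda d\mu_N=\lim\int U^{\mu_N}d\lambda\ge m\,\lambda(T).\tag{4.3}$$

Lebesgue measure on any Borel subset of $T$ has continuous potential. Hence $U^\mu\ge m$ almost everywhere on $T$.

Suppose next that $\mu(\{U^\mu<m\})>0$, and put $\psi_M=(\phi-M)_+$. By Egorov's theorem, there is a compact set $Q\subset T\cap\{U^\mu<m\}$ with $\mu(Q)>0$ and

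$$b_M:=\sup_{w\in Q}\int\psi_M(|w-y|)\,d\mu(y)\to0\qquad(M\to\infty).$$

Let $\lambda=\mu|_Q$. Given $z$, cover $\mathbf R^d$ by $q=q(d)$ closed cones with apex $z$ and angular diameter at most $\pi/3$. In each cone that meets $Q$, let $w$ be a point of $Q$ nearest to $z$. Then $|y-w|\le|y-z|$ for every $y\in Q$ in that cone. It follows that

$$\int\psi_M(|z-y|)\,d\lambda(y)\le q\,b_M\quad\text{for all }z.$$

So $U^\lambda$ is a uniform limit of continuous functions, and (4.3) contradicts $Q\subset\{U^\mu<m\}$.

Thus $U^\mu\ge m$ holds $\mu$-almost everywhere, and by (i) equality holds $\mu$-almost everywhere. Lower semicontinuity gives $U^\mu\le m$ on $\operatorname{supp}\mu$. $\square$

**Theorem 4.9.** Suppose that Assumptions 1, 2 and 3 hold. For every nearly greedy sequence on $K$, there is a ball $B\subset K$ with $\liminf\mu_N(B)=0$. Moreover,

$$\limsup_{N\to\infty}N^{1/d}\,h(\{z_1,\dots,z_N\},K)=\infty.$$

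**Proof.** Averaging over $K$ gives $m_N\le\|\phi(|\cdot|)\|_1/\operatorname{vol}K$. Let $\mu$ be the limit point of Lemma 4.8 (ii). By Theorem 4.4, $\operatorname{supp}\mu\ne K$. As $K$ is full-dimensional, it contains a closed ball $\overline B$ disjoint from $\operatorname{supp}\mu$. Then $\mu_N(B)\to0$ along a subsequence, and Lemma 2.4 gives the last claim. $\square$

**Theorem 4.10.** Let $\phi$ be any finite function satisfying Assumption 1, and consider any run of Algorithm 1 with $\tilde\delta_k\to0$.

(i) For every $p\ge2$ and every front, $\mu^k$ does not converge to a measure with bounded density. In particular the solutions are not asymptotically uniform.

(ii) If $p\ge3$ and Assumption 3 holds, $\mu^k$ does not converge to any measure with support $K$.

(iii) In case (ii), suppose also that $Z^k\subset K$, $X^k\subset X^{k+1}$, $N_k\to\infty$ and $N_{k+1}/N_k\to1$. Then some ball $B\subset K$ has $\liminf\mu^k(B)=0$, and

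$$\limsup_{k\to\infty}N_k^{1/(p-1)}\,h(Z^k,K)=\infty.$$

**Proof.** In (i) and (ii), the support of the supposed limit has no isolated point. So Lemma 4.7 contradicts Lemma 4.6 and Theorem 4.4, respectively.

For (iii), let $T\subset K$ be as in Lemma 3.3. If $T\ne K$, some ball in $K$ never receives a point. If $T=K$, Theorem 4.9 supplies the ball, because $\mu^k(B)\le(N/N_k)\mu_N(B)$ for $N_k\le N<N_{k+1}$. Lemma 2.4 completes the proof. $\square$

For smooth functions the conclusion is stronger and Assumption 3 is not needed. The first half of the next proof adapts (Dajani, 2026, Lemmas 3.6 and 3.7), which treat the equilibrium measure of $e^{-r}$ on a ball.

**Theorem 4.11.** Let $p\ge3$ and let $K$ be full-dimensional. Suppose that $\phi\in C^2[0,\infty)$ and $\phi'<0$ on $(0,\infty)$. Then in no run of Algorithm 1 with $\tilde\delta_k\to0$ does $Z^k$ converge to $K$ in the Hausdorff distance.

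**Proof.** Let $v\in K$ have largest norm, so that $(v-y)\cdot v>0$ for $y\in K\setminus\{v\}$. We claim that, for some $\rho>0$, no point of $H=B(v,\rho)\cap\operatorname{int}K$ minimizes over $K$ the potential of any probability measure on $K$.

Otherwise there are interior points $w_j\to v$ and probability measures $\lambda_j\to\lambda$ on $K$ such that $w_j$ minimizes $U^{\lambda_j}$. Then $v$ minimizes $U^\lambda$, so $\lambda\ne\delta_v$. Put $a=-\phi'(0)\ge0$. The function $\Psi(z)=\phi(|z|)+a|z|$ is $C^2$ on $\mathbf R^d$.

Suppose $a>0$, and take the sum of the centered second difference quotients in the coordinate directions. For $U^{\lambda_j}$ at $w_j$, it is nonnegative for small steps. For $|z|$, it is nonnegative and tends to $(d-1)/|z|\in(0,\infty]$. Fatou's lemma gives

$$a(d-1)\int\frac{d\lambda_j(y)}{|w_j-y|}\le\max_{|z|\le\operatorname{diam}K}|\Delta\Psi(z)|.$$

Thus $\lambda_j(B(w_j,s))=O(s)$ uniformly in $j$. Hence $\lambda_j(\{w_j\})=0$ and $\lambda(\{v\})=0$.

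Let $g(z)=\phi'(|z|)z/|z|$ and $g(0)=0$. This field is locally bounded, and it is continuous except at $0$ when $a>0$. For both $a=0$ and $a>0$, the first-order condition $\int g(w_j-y)\,d\lambda_j(y)=0$ therefore holds and passes to the limit. We get $\int g(v-y)\cdot v\,d\lambda(y)=0$. The integrand is negative for $y\ne v$, so $\lambda=\delta_v$. This contradiction proves the claim.

Now suppose $Z^k\to K$, and choose $\overline{B(z,2s)}\subset H$. If $c_k$ lay in this ball infinitely often, a subsequence would have $c_k\to c\in H$ and $\mu^k\to\lambda$, with $\lambda$ carried by $K$. Every point of $K$ is a limit of points of $Z^k$, so $c$ would minimize $U^\lambda$ over $K$, against the claim. Hence only finitely many points ever enter $B(z,s)$. This contradicts $Z^k\to K$. $\square$

## 5. Examples

### 5.1. *DTLZ2*

The three-objective problem DTLZ2 is used in (Ju, Kim, 2022) to illustrate uniformity. Its front is $\{f\ge0:|f|=1\}$, and $\mathbf j$ is parallel to $(1,1,1)$. Every point of the convex body $\{f\ge0:|f|\le1\}$ reaches the front by moving along $\mathbf j$. So $K$ is the projection of this body, and Assumption 3 holds.

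For runs with vanishing radii, Theorem 4.10 (i) and (ii) apply to the sharing function and the Gaussian curve, for all parameters. Theorem 4.11 applies to the Gaussian curve. These statements are asymptotic, so they are consistent with good pictures after a fixed number of iterations.

### 5.2. *Two objectives*

Let $F(x)=(x,\ell-x)/\sqrt2$ on $[0,\ell]$, let $\mathbf j=(1,1)/\sqrt2$, and take $\phi(r)=e^{-r}$. The map $\Pr F$ is an isometry, and we identify $K$ with $[0,\ell]$. Choose nonincreasing radii with $\tilde\delta_k\to0$ and $k\tilde\delta_k\to\infty$.

Start from $X^0=\{0,\ell\}$. In iteration $k$, take a longest component of $[0,\ell]\setminus X^k$ adjacent to $c_k$, and let $\gamma$ be its length. Add its point at distance $\min\{\tilde\delta_k,\gamma/2\}$ from $c_k$, and discard nothing.

**Theorem 5.1.** For this run of Algorithm 1,

$$\mu^k\to\frac{\delta_0+\delta_\ell+\mathbf 1_{[0,\ell]}\,dz}{2+\ell}.$$

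So Theorem 4.10 (ii) and Theorem 4.11 fail for $p=2$.

**Proof.** Let $T$ be as in Lemma 3.3. Let $\lambda$ minimize $I$ among probability measures on $T$, and put $w=I(\lambda)$ and $U=U^\lambda$. The first variation gives $U\ge w$ on $T$, with equality on $\operatorname{supp}\lambda$. Off the support $U''=U>0$, and $U$ vanishes at infinity, so $U<w$ there. Hence $U=w$ on all of $T$.

It follows that $m_N\le\int U^{\mu_N}d\lambda=w$. By Lemma 4.8 (i), every limit point $\mu$ has $I(\mu-\lambda)=I(\mu)-w\le0$. The Fourier transform of $e^{-|z|}$ is positive, so $\mu^k\to\lambda$. The measure in the statement has constant potential on $[0,\ell]$, and it is therefore the minimizer when $T=[0,\ell]$. It remains to exclude a component $(a,b)$ of $[0,\ell]\setminus T$.

On such a component $U$ is strictly convex, so $U'(a+)=-4\kappa$ for some $\kappa>0$. Since $U'(a-)\ge0$ and $U'(a+)-U'(a-)=-2\lambda(\{a\})$, we have $\lambda(\{a\})\ge2\kappa$. The points of the run are distinct, so they accumulate at $a$ from the left.

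Write $u_k=U^{\mu^k}$. For $z<a$ with $z\notin X^k$,

$$u_k'(z)\le2\mu^k((z,a])+2\int_{[b,\ell]}e^{z-y}\,d\mu^k(y)-u_k(z).$$

As $k\to\infty$ and $z\to a$, the last two terms together tend to $U'(a+)$. So there is $a'<a$, with $a-a'<b-a$, such that for all large $k$

$$u_k'(z)\le2\mu^k((z,a])-3\kappa,\qquad z\in(a',a)\setminus X^k.\tag{5.1}$$

Take $k_0$ so large that (5.1) holds from $k_0$ on, $\tilde\delta_{k_0}<(b-a)/2$, and $X^{k_0}$ has at least two points in $(a',a]$. Let $\tau$ be the second largest of them. Put $n_k=|X^k\cap(\tau,a]|$ and $v_k=\max(X^k\cap[0,a])$. Then $n_{k_0}=1$ and $\liminf n_k/N_k\ge2\kappa$. Let $k_1\ge k_0$ be the first index with $n_{k_1}\ge\kappa N_{k_1}$.

For $k_0\le k<k_1$, (5.1) makes $u_k$ strictly decreasing on $[\tau,a]$. A step cannot pass over $\tau$ or cross $(a,b)$. So a new point can fall in $(\tau,a]$ only if $c_k\in[\tau,a]$, and then $c_k=v_k$. The longer gap at $v_k$ is on its right, so $v_{k+1}=v_k+\tilde\delta_k$. Summing these advances gives

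$$\ell\ge(n_{k_1}-1)\tilde\delta_{k_1}\ge(\kappa k_1-1)\tilde\delta_{k_1}.$$

Since $k_0$ can be arbitrarily large, this contradicts $k\tilde\delta_k\to\infty$. $\square$

### 5.3. *A Newtonian singularity*

Let $G(|z|)$ be the Yukawa kernel in $\mathbf R^d$, whose Fourier transform is $(1+|\zeta|^2)^{-1}$. It is positive and strictly decreasing. As $r\to0$, it is asymptotic to a positive multiple of $r^{2-d}$ if $d\ge3$, and it equals $-\frac1{2\pi}\log r+\text{const}+o(1)$ if $d=2$. So $r^{d-2}(G(r)-G(2r))$ has a finite positive limit.

The next result follows from classical facts on Bessel capacity (Adams, Hedberg, 1996) and greedy points. We include a proof.

**Theorem 5.2.** Let $d\ge2$, let $K$ be a convex body, and let $\phi=G$. There is a probability measure $\lambda$ on $K$ with constant positive density and constant potential on $\operatorname{int}K$. Every nearly greedy sequence on $K$ satisfies $\mu_N\to\lambda$. So Theorem 4.4 and the first assertion of Theorem 4.9 fail if the limit in Assumption 2 is only required to be finite.

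**Proof.** Let $u$ minimize $\int(|\nabla u|^2+u^2)$ over $u\in H^1(\mathbf R^d)$ with $u\ge1$ almost everywhere on $K$. Truncation gives $u\le1$. By the first variation, $\lambda_0=(1-\Delta)u$ is a positive measure on $K$. It equals Lebesgue measure on $\operatorname{int}K$, and $U^{\lambda_0}=u$ almost everywhere.

Put $w=1/\lambda_0(K)$ and $\lambda=w\lambda_0$. Lower semicontinuity gives $U^\lambda\le w$ everywhere. On $\operatorname{int}K$ the potential is continuous, so it equals $w$ there.

We have $m_N\le\int U^{\mu_N}d\lambda\le w$. By Lemma 4.8 (i), every limit point $\mu$ has $I(\mu)\le w$. Place the origin in $\operatorname{int}K$, and let $\mu^{(s)}$ be the image of $\mu$ under $z\mapsto sz$, for $\frac12<s<1$. It is carried by $\operatorname{int}K$. Since $G(r/2)/G(r)$ is bounded for $0<r\le\operatorname{diam}K$, dominated convergence gives $I(\mu^{(s)})\to I(\mu)$ as $s\to1$. Moreover,

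$$(2\pi)^{-d}\int\frac{|\widehat{\mu^{(s)}}-\hat\lambda|^2}{1+|\zeta|^2}\,d\zeta=I(\mu^{(s)})-2w+I(\lambda)\le I(\mu^{(s)})-w.$$

Letting $s\to1$, Fatou's lemma gives $\mu=\lambda$. $\square$

For $d=1$ the Yukawa kernel is $\frac12e^{-r}$, so Theorems 5.1 and 5.2 use the same kernel. It is finite at the origin exactly when there are two objectives.

### 5.4. *Another distance*

Theorem 4.4 does not extend to all norms. On a box with sides parallel to the axes, take the product of the measures in Theorem 5.1. It has full support, and its potential for the kernel $e^{-\|z-y\|_1}$ is constant on the box.

## 6. Concluding remarks

With the Euclidean distance and vanishing radii, no fixed finite influence function satisfying Assumption 1 makes the selection rule of D-MOTR asymptotically uniform. The weaker goal of a limit distribution with full support is attainable with two objectives. With more objectives it is impossible on every front satisfying Assumption 3. For greedy points on convex bodies, the threshold for this goal is the Newtonian singularity. None of this concerns convergence to Pareto critical points.

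For nonsmooth functions such as the sharing function, Theorem 4.10 (iii) gives a ball whose share of the points vanishes along a subsequence. We have not shown that some ball stays empty, and we give no explicit radius. Whether the convex hull condition can be removed from Theorem 4.4 is open. Influence functions whose width shrinks during the run are not covered.
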